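# Supermodular mechanisms for networks with intergroup competition and intragroup sharing: two groups versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which multicast/multirate networks the welfare-maximizing rates can be fully implemented by a supermodular game. Mechanisms are deterministic and continuous, with compact message lattices. Valuations are strictly concave, with known upper bounds on slope and curvature but no lower bound on curvature. Optimal rates are bounded away from zero.

For three or more agents, we construct a supermodular mechanism with a unique Nash equilibrium on every network with two groups, on every single link, and on every unicast distribution tree. Adaptive learning therefore converges to the optimum. Each agent quotes at most twelve numbers, and the allocation is always feasible up to a tolerance that the designer chooses.

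We then give a network with three groups on which no supermodular mechanism with a unique equilibrium implements the optimum, even with infinite-dimensional messages. Multiple equilibria do not help if the mechanism is semialgebraic and linear valuations have unique best replies. The same impossibility holds on a two-level multicast tree, although that tree admits our mechanism under unicast.

## I. Introduction

### A. Motivation

In a multicast/multirate network, receivers of the same content form a group, and a link carries one stream per group at the highest rate needed downstream. Bandwidth is thus a public good inside a group and a private good between groups. Sinha and Anastasopoulos [1] propose a mechanism for implementing the optimal rates in Nash equilibrium (NE). They justify this solution concept by learning, and leave convergence open.

Supermodularity is the classical route to convergence. If a supermodular game on compact lattices has a unique NE, every adaptive learning process finds it [2]. The closing section of [1] sets this route aside as too demanding, without a proof.

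The capacity constraints suggest a finer answer. With two groups, reverse the sign of one group's rates. The feasible set then becomes closed under coordinatewise maxima and minima. No reversal does this for three groups on one link. But the designer chooses the messages and their order, and they need not resemble rates. So we ask: *does the arrangement of the groups decide whether a supermodular mechanism exists?*

### B. Contributions

Under the assumptions of Section II, it does.

Theorem III.1 gives a supermodular mechanism with a unique, efficient NE for three or more agents on two classes of networks. The first contains all networks with two groups, whatever their topology and weights. The second contains all single links and all unicast distribution trees. The equilibrium is individually rational and budget balanced. Off equilibrium, the allocation is feasible up to any prescribed tolerance, though not exactly.

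Theorem IV.1, the main result, gives two networks on which no mechanism is efficient, supermodular and has a unique NE. One has three groups. The other is a trunk followed by one layer of access links. The theorem assumes no differentiability, no bound on message dimension, no off-equilibrium feasibility, and no budget or participation constraint. It also excludes semialgebraic mechanisms with any number of equilibria, provided linear valuations have unique best replies.

Three is therefore the least number of groups for which a supermodular mechanism with a unique NE can fail to exist. On a distribution tree with unit weights, competition alone and sharing alone both admit one, while their combination may not.

### C. Relevant literature

The closest constructions are those of Chen [3] and Van Essen [4], who implement Lindahl allocations for one public good by supermodular games on unbounded message spaces. Healy and Mathevet [5] point out that supermodularity gives no stability guarantee on such spaces, and that truncating them can create boundary equilibria. They turn to contractive mechanisms, and show that one-dimensional messages do not suffice for those. Sinha and Anastasopoulos [6] give distributed contractive mechanisms for private goods and for public goods separately, with curvature bounded on both sides. Their private goods game is also supermodular. Our construction handles both kinds of goods together, under many capacity constraints, on a compact box with no boundary equilibria.

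In a Bayesian setting, Mathevet [7] converts mechanisms with bounded strategic substitutes into supermodular ones, possibly with additional equilibria. Full implementation under linear and multicast constraints is developed further in [8], [9]. We know of no earlier result that rules out supermodular implementation, for all message dimensions, because of the shape of the capacity region.

Several tools are borrowed. Computing an agent's prices and rebates from the other agents' messages goes back to Hurwicz [10], and quoted proxies are used in [1], [3], [6]. Polyhedral sublattices and monotone optimization over them are treated in [11], [12]. Lemma IV.3 uses Maskin's monotonic transformations [13].

Section II fixes the model. Section III contains the construction and Section IV the impossibility theorem. Section V describes the limits of both. The lemmas are proved in the appendices.

## II. Centralized Problem

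The agents $i\in\mathcal N=\{1,\dots,N\}$ are partitioned into groups $\mathcal G_1,\dots,\mathcal G_K$. Each agent has a nonempty route of links. Let $\mathcal G_k^l$ be the members of group $k$ who use link $l$, and let $\mathcal K^l=\{k:\mathcal G_k^l\neq\emptyset\}$. Given positive capacities $c^l$ and weights $\alpha_i^l$, the feasible set is
$$X=\Big\{x\in\mathbb R_+^N:\ \sum_{k\in\mathcal K^l}\max_{i\in\mathcal G_k^l}\alpha_i^lx_i\le c^l\ \ \forall\, l\Big\}.$$
The problem of [1] is
$$\max_{x\in X}\ \sum_{i\in\mathcal N}v_i(x_i).\tag{CP}$$
Unicast is the case in which every group has one member.

### A. Assumptions

The designer knows the network and constants $P,H,b>0$ with $(b,\dots,b)\in X$.

- **(A1)** Each $v_i:\mathbb R_+\to\mathbb R$ is $C^2$ and strictly concave, with $0<v_i'\le P$ and $v_i''\ge -H$.
- **(A2)** The unique solution $x^*$ of (CP) satisfies $x_i^*\ge b$ for all $i$.

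Let $\mathcal D$ be the set of profiles $v$ satisfying both. A lower bound like (A2) is also assumed in [8]. These restrictions limit the construction and strengthen the impossibility theorem.

### B. Supermodular implementation

A *mechanism* gives agent $i$ a message space $S_i$, a nonempty compact sublattice of $\mathbb R^{d_i}$. We allow countably infinite $d_i$, with the product topology. On $S=\prod_iS_i$ the mechanism specifies continuous maps $h^x:S\to\mathbb R_+^N$ and $h^t:S\to\mathbb R^N$. The game $\mathfrak G(v)$ has payoffs
$$\hat u_i(s)=v_i(h_i^x(s))-h_i^t(s).$$
It is *supermodular* if each $\hat u_i$ is supermodular in $s_i$ and has increasing differences in $(s_i,s_{-i})$. All equilibria below are pure.

The mechanism is a *supermodular implementation* if, for every $v\in\mathcal D$, the game $\mathfrak G(v)$ is supermodular and all its NE have allocation $x^*$.

We use three standard facts about supermodular games with continuous payoffs on such spaces.

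- **(F1)** Each agent has a largest and a smallest best reply, both nondecreasing in $s_{-i}$ [11]. We write $B(s)$ for the profile of largest best replies.
- **(F2)** The NE form a nonempty complete lattice in the order of $S$ [14]. If $s\le B(s)$, then $s$ lies below the largest NE, and the dual statement holds for smallest best replies (Tarski's theorem; see [11]).
- **(F3)** A unique NE is the only profile that survives iterated strict dominance, and every adaptive dynamic in the sense of [2] converges to it [2].

## III. A mechanism for two-camp and banded networks

A network is *two-camp* if its groups can be divided into two camps so that no link carries two groups of the same camp. The weights are arbitrary. Every network with $K\le2$ is two-camp.

A network is *banded* if all weights are 1, the members of each group have the same route, and the groups can be numbered so that each $\mathcal K^l$ is an interval. Unit-weight unicast from the root of a tree is banded, by depth-first numbering. So is a single link with any number of groups. Weights that depend only on the agent can be removed by changing units, so a single link with arbitrary weights is covered too.

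Throughout this section the network is of one of these two kinds and $N\ge3$. We fix a tolerance $0<\varepsilon\le b$.

### A. Mechanism

Each agent owns an upper coordinate $i^+$, a lower coordinate $i^-$, or both. There are $n\le 2N$ coordinates in all. A missing coordinate is read as 0 in every vector. For $w\in\mathbb R^n$ put
$$g_i(w)=b+w_{i^+}-w_{i^-}.$$

In a two-camp network, agents of the first camp own only $i^+$ and the others own only $i^-$. Let
$$Z=\{w:\ g(w)\in X,\ g_i(w)\ge b\ \forall i\},\qquad q(w)=0.$$

In a banded network, each agent owns both coordinates. Let $Z$ consist of the vectors with $w_{i^-}=r_{k-1}$ and $w_{i^+}=r_k$ for $i\in\mathcal G_k$, where $r_0\le\dots\le r_K$ and
$$r_{k'}-r_{k-1}\le c^l-b(k'-k+1)\quad\text{whenever }\mathcal K^l=\{k,\dots,k'\}.\tag{1}$$
Fix a lower coordinate $o$ of group 1 and let $q(w)=w_o^2$.

In both cases $Z$ is defined by linear inequalities with at most one positive and at most one negative coefficient. Hence it is a sublattice of $\mathbb R^n$. Also $g(Z)\subseteq X$, and $g_i\ge b$ on $Z$.

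For $v\in\mathcal D$ there is exactly one $w^*\in Z$ with $g(w^*)=x^*$ and $q(w^*)=0$. In the banded case this holds because increasing valuations give all members of a group the same optimal rate.

Define
$$\Pi(z)=\arg\min_{w\in Z}\ \big\{\|w-z\|^2+q(w)\big\}$$
and the constants
$$\tau=\frac1{2H},\quad M=\max_{x\in X}\sum_ix_i,\quad R=M+\tau P+1,\quad \delta=\min\Big\{\frac1{n+1},\frac{\varepsilon}{4R}\Big\}.$$

**Message space.** Each agent quotes $y_a\in[-R,R]$ for every coordinate $a$ that he owns. The agents are also divided into three teams, each of size at least $\lfloor N/3\rfloor\ge N/5$. Team $m$ quotes a copy $z^m\in[-R,R]^n$ of $y$, with the entries spread evenly among its members. Each agent thus quotes at most $2+10$ numbers.

**Allocation function.** Let $C_i$ be the two teams that do not contain $i$. Put $w^m=\Pi(z^m)$ and $\tilde w^m=w^m-\delta z^m$. Then
$$h_i^x=b+\delta(y_{i^+}-y_{i^-})+\max\Big\{-2\delta R,\ \min_{m\in C_i}\tilde w^m_{i^+}-\max_{m\in C_i}\tilde w^m_{i^-}\Big\}.\tag{2}$$

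**Tax function.** For agent $i$, let $\bar w$ and $\bar z$ be the averages of $w^m$ and $z^m$ over $m\in C_i$. For each agent $j$, fix a coordinate $a(j)$ that he owns, and put $T_j^i=g_j(\bar w)\,|\bar z_{a(j)}-\bar w_{a(j)}|/\tau$. Then
$$h_i^t=\frac{\delta}{2\tau}\sum_{a\text{ owned by }i}\big[(y_a-\bar w_a)^2-(\bar z_a-\bar w_a)^2\big]+\sum_{z_a^m\text{ quoted by }i}(z_a^m-y_a)^2+T_i^i-\frac1N\sum_jT_j^i.\tag{3}$$
The quantities $\bar w,\bar z,T_j^i$ and the last term of (2) do not depend on $s_i$.

**Discussion.** The second sum in (3) makes the copies agree with $y$. The first makes $y$ a gradient step from $\Pi(y)$, so equilibria are fixed points of a projected gradient map. Three teams are used so that any two agents read a common copy, which controls the load off equilibrium.

In a banded network, group $k$ occupies the band $[r_{k-1},r_k]$. The bands may slide together, and only the penalty $q$ anchors them. Each band edge therefore responds to its own input even when capacities bind. Supermodularity depends on this.

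### B. Results

**Theorem III.1 (Supermodular Implementation).** *Let the network be two-camp or banded, with $N\ge3$. For every $v\in\mathcal D$, the game induced by (2) and (3) is supermodular and has exactly one NE. This NE has allocation $x^*$, is individually rational, and has taxes that sum to zero. Every adaptive dynamic converges to it. At every message profile, the allocation is nonnegative and within $\varepsilon$ of $X$ in the maximum norm.*

The proof rests on four lemmas, proved in Appendices A–D.

**Lemma III.2 (Monotone Projection).** *The map $\Pi$ is continuous and nondecreasing. In the banded case, $\Pi(z)-\delta z$ is also nondecreasing, and $w=\Pi(z)$ satisfies*
$$w_o=\sum_a(z_a-w_a).\tag{4}$$

**Lemma III.3 (Near Feasibility).** *For every $s$, we have $h^x(s)\ge0$, and $\|h^x(s)-\tilde x\|_\infty\le\varepsilon$ for some $\tilde x\in X$.*

**Lemma III.4 (Complementarity).** *For $v\in\mathcal D$, the game $\mathfrak G(v)$ is supermodular.*

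Let $V(w)=\sum_iv_i(g_i(w))$.

**Lemma III.5 (Existence and Uniqueness).** *For $v\in\mathcal D$, the game has exactly one NE, namely $z^1=z^2=z^3=y=w^*+\tau\nabla V(w^*)$. There $\Pi(y)=w^*$ and $h^x=x^*$.*

*Proof of Theorem III.1.* By the lemmas and (F3), only the taxes remain to be checked. At the NE, the two quadratic sums in (3) vanish and $T_j^i=x_j^*v_j'(x_j^*)$. Hence
$$h_i^t=x_i^*v_i'(x_i^*)-\frac1N\sum_jx_j^*v_j'(x_j^*).$$
These taxes sum to zero. Concavity gives $v_i(x_i^*)-h_i^t\ge v_i(x_i^*)-x_i^*v_i'(x_i^*)\ge v_i(0)$, which is individual rationality. ∎

## IV. Networks with no such mechanism

### A. Networks

Let $\Lambda=\{-5,\dots,5\}^3$. In both networks below, all weights are 1 and every link carries at least two groups.

**Three groups.** The agents are the pairs $(k,\beta)\in\{1,2,3\}\times\Lambda$, and $(k,\beta)$ belongs to group $k$. The links are as follows.

- For all $\beta,\beta',\beta''\in\Lambda$ with sum zero, a link of capacity 3 is used by $(1,\beta)$, $(2,\beta')$ and $(3,\beta'')$.
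- Each two of the agents $(1,0),(2,0),(3,0)$ share a link of capacity 2.

**A two-level tree.** There is a group $0$, and there are thirty groups $(k,\pm,j)$ with $1\le k\le3$ and $1\le j\le5$. All agents use a trunk of capacity 32. One member of group 0 uses only the trunk. Every other agent also uses exactly one of the following access links.

- For all $k,j,j'$, a link of capacity 2 serves one member of $(k,+,j)$ and one member of $(k,-,j')$.
- For each $\beta\in\Lambda\setminus\{0\}$, a link of capacity $\|\beta\|_1+1$ serves one member of group 0 and one member of each group $(k,-\operatorname{sgn}\beta_k,j)$ with $j\le|\beta_k|$.

The tree becomes banded if every agent is put in a separate group. It becomes two-camp if all agents are put in one group.

### B. Results

**Theorem IV.1 (Impossibility).** *Take either network, any $P,H>0$, and any $0<b<1$. No supermodular implementation has either of the following properties.*

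- **(U)** *For every $v\in\mathcal D$, the NE is unique.*
- **(S)** *The message spaces are finite-dimensional, the sets $S_i$ and the maps $h^x,h^t$ are semialgebraic, and an agent with a linear valuation of slope in $(0,P)$ always has a unique best reply.*

Without supermodularity, (U) and (S) can be met together on every network. Give each agent only an upper coordinate, and define $Z$ and $q$ as in the two-camp case. The proof of Lemma III.5 does not use the lattice property, so it still applies. The resulting mechanism is semialgebraic, and each payoff is strictly concave in the agent's own message.

The proof of the theorem studies a linear profile with a three-dimensional set of optima. Equilibrium messages induce an order on this set. We show that an order relation survives small perturbations whenever it passes through an intermediate equilibrium at a large enough angle. In three dimensions, this is incompatible with the existence of least upper bounds. The lemmas are proved in Appendices E–I.

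The first lemma contains all that we need from the networks.

**Lemma IV.2 (A Rich Face).** *For either network there is $p\in(0,P)^N$ such that*
$$F:=\arg\max_{x\in X}p\cdot x=\{x(\xi):\xi\in\Omega\},\qquad x_i(\xi)=x_i^0+\beta^i\cdot\xi.$$
*Here $\Omega\subset\mathbb R^3$ is a compact neighborhood of $0$, every $x_i^0\ge1$, and every nonzero vector of $\Lambda$ occurs among the $\beta^i$.*

From now on, suppose that a supermodular implementation with (U) or (S) exists. Let $\bar x$ bound all rates in $X$ and in $h^x(S)$. Only the values of $v_i$ on $[0,\bar x]$ matter. We write $x>b$ if every coordinate of $x$ exceeds $b$, and $\operatorname{Opt}(v)$ for the solution set of (CP).

Call a profile $v$ *admissible* if $\operatorname{Opt}(v)$ contains a point $x>b$, and each $v_i$ is $C^2$ on $[0,\bar x]$ with $0<v_i'<P$ and $-H<v_i''\le0$. Such profiles need not be strictly concave.

**Lemma IV.3 (Weakly Concave Profiles).** *Let $v$ be admissible.*

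*(a) The game $\mathfrak G(v)$ is supermodular.*

*(b) Let $s$ be an NE of $\mathfrak G(v)$, and let $\pi$ be the point of $\operatorname{Opt}(v)$ nearest to $h^x(s)$. If $\pi>b$, then $h^x(s)=\pi$, and under (U) no other NE has this allocation.*

The linear profile $v_i^0(x)=p_ix$ is admissible. Let $E$ be its set of NE, which is compact and is a complete lattice by (F2). Fix an open cube $U_0\subset\Omega$ on which $x(\xi)>b$. For $Q\subset U_0$, let
$$E(Q)=\{s\in E:\ h^x(s)\in x(Q)\}.$$

**Lemma IV.4 (Largest Equilibria).** *Let $\psi_i\ge0$ be convex $C^2$ functions, and suppose that*
$$Q=\{\xi\in\Omega:\ \psi_i(x_i(\xi))=0\ \forall i\}$$
*is a nonempty subset of $U_0$. For small $\gamma>0$, the profile $v^0-\gamma\psi$ is admissible and every point of $E(Q)$ is one of its NE. As $\gamma\to0$, its largest NE converges to a largest element of $E(Q)$.*

Taking $\psi_i(x)=(x-x_i(\xi))^2$ shows that $E(\{\xi\})$ has a largest element, which we call $\sigma(\xi)$. The map $\sigma:U_0\to E$ is injective.

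Now let $Q\subset U_0$ be a closed axis-parallel box, possibly degenerate. Choose three agents whose $\beta^i$ are the coordinate vectors. Give each of them the fourth power of the distance to the interval $x_i(Q)$ as his $\psi_i$, and set the other $\psi_i$ to zero. The lemma gives
$$\text{some }\theta\in Q\text{ satisfies }\sigma(\theta)\ge\sigma(\xi)\text{ for all }\xi\in Q.\tag{5}$$

Enumerate the scalar coordinates of $S$ as $s^{(1)},s^{(2)},\dots$, and let $\ell(s)=\sum_j2^{-j}\arctan s^{(j)}$. This function is continuous and strictly increasing. Put $f=\ell\circ\sigma$.

**Lemma IV.5 (Regularity).** *There are an open cube $U\subset U_0$ and unit vectors $e_1,e_2,e_3$ along the three axes, with suitable signs, such that:*

*(a) $\sigma$ is continuous on $U$;*

*(b) at every $s\in E(U)$, each $s_i$ is the only best reply under $v^0$;*

*(c) within $U$, $\sigma$ is nondecreasing and $f$ is strictly increasing in each direction $e_k$.*

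The next lemma is the main step.

**Lemma IV.6 (Bent Chains).** *Let $\xi,\zeta,\omega\in U$ with $\zeta\ne\xi,\omega$. Let $s\in E(\{\zeta\})$ satisfy $\sigma(\xi)\le s\le\sigma(\omega)$. If*
$$\frac{\zeta-\xi}{\|\zeta-\xi\|}\cdot\frac{\omega-\zeta}{\|\omega-\zeta\|}\le\frac34,$$
*then $\sigma(\xi)\le\sigma(\omega')$ for all $\omega'$ in a neighborhood of $\omega$.*

*Proof of Theorem IV.1.* Let $\theta_0$ be the center of $U$. Choose $r>0$ so that the closed ball of radius $2r$ about $\theta_0$ lies in $U$.

**Step 1.** A continuous real function on a circle is not injective. So every small circle about $\theta_0$ has points $\xi_1\ne\xi_2$ with $f(\xi_1)=f(\xi_2)$. The profiles $\sigma(\xi_1)$ and $\sigma(\xi_2)$ are then incomparable. Let $s$ be their least upper bound in the lattice $E$.

By (5), $\sigma(\xi_1)\le s\le\sigma(\theta)$ for some $\theta$ in the box spanned by $\xi_1$ and $\xi_2$. As the circle shrinks, continuity of $\sigma$ gives $s\to\sigma(\theta_0)$. Hence $h^x(s)$ and its nearest point in $F$ both tend to $x(\theta_0)>b$. For small circles, Lemma IV.3(b) therefore gives $h^x(s)=x(\zeta)$, and $\zeta\to\theta_0$.

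Since $f(\theta_0-re_k)<f(\theta_0)$, we can fix a circle so small that $\|\zeta-\theta_0\|<r$ and
$$f(\zeta-re_k)<f(\xi_1)\qquad(k=1,2,3).\tag{6}$$
Both $\sigma(\xi_1)$ and $\sigma(\xi_2)$ lie below $s\le\sigma(\zeta)$. They are incomparable, so $\zeta\ne\xi_1,\xi_2$.

**Step 2.** Let $\mu_j=(\zeta-\xi_j)/\|\zeta-\xi_j\|$ for $j=1,2$. A unit vector has at most one coordinate of modulus above $3/4$. Hence some $k$ satisfies $|\mu_j\cdot e_k|\le3/4$ for both $j$.

In a plane, two closed half-planes through the origin share a nonzero vector. So there is a unit vector $e\perp e_k$ with $\mu_j\cdot e\le0$ for both $j$. Define
$$\nu(t)=e_k\cos t+e\sin t,\qquad 0\le t\le\pi.$$
Then $\mu_j\cdot\nu(t)\le3/4$ for both $j$ and all $t$.

**Step 3.** Consider the set
$$J=\{t\in[0,\pi]:\ \sigma(\zeta+r\nu(t))\ge s\}.$$
It is closed because $\sigma$ is continuous. It contains $0$ because $\sigma(\zeta+re_k)\ge\sigma(\zeta)\ge s$. It does not contain $\pi$, by (6) and $f(\xi_1)\le\ell(s)$.

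Let $t\in J$, and apply Lemma IV.6 with $\omega=\zeta+r\nu(t)$, once for $\xi_1$ and once for $\xi_2$. For all $\omega'$ near $\omega$, the equilibrium $\sigma(\omega')$ lies above both $\sigma(\xi_1)$ and $\sigma(\xi_2)$. It therefore lies above their least upper bound $s$. So $J$ is also open in $[0,\pi]$, which contradicts connectedness. ∎

## V. Discussion and Future work

On the domain $\mathcal D$, with at least three agents, a supermodular implementation with a unique NE always exists for two groups and can fail to exist for three. The obstruction is a face of $X$ on which the agents' rates vary in many directions. The three-group network creates this face through routing alone, so the theorem also applies to general unicast networks. On the tree, sharing creates it, by tying together the rates of agents on different access links.

Theorem IV.1 uses valuations of arbitrarily small curvature. It does not cover domains with a known positive lower bound on curvature, or randomized mechanisms. It also leaves open mechanisms that satisfy neither (U) nor (S).

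The two theorems do not classify all networks. A natural next case is that of two groups per link when the rivalries form an odd cycle. Finally, our mechanism gives up the exact off-equilibrium feasibility of the radial projection in [1]. With hard capacities it needs a reserve, which can be made arbitrarily small.

## Appendix A. Proof of Lemma III.2

Write $\Phi(w,z)=\|w-z\|^2+q(w)$. Let $w=\Pi(z)$, $w'=\Pi(z')$ and $\Delta=w'-w$. Adding the two first-order conditions gives
$$(z'-z)\cdot\Delta\ge\|\Delta\|^2+q(\Delta).\tag{7}$$
Hence $\Pi$ is Lipschitz. If $z\le z'$, then
$$\Phi(w\wedge w',z)+\Phi(w\vee w',z')-\Phi(w,z)-\Phi(w',z')=-2(z'-z)\cdot(w-w')^+\le0.$$
Since $Z$ is a sublattice and minimizers are unique, $w\wedge w'=w$. So $\Pi$ is nondecreasing.

In the banded case, $Z$ is invariant under adding a constant to all coordinates. The first-order condition in that direction is (4).

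Suppose $z'$ is obtained by raising $z_a$ by $t>0$. By (4), $\Delta_o+\sum_{a'}\Delta_{a'}=t$. By (7) and Cauchy–Schwarz, $t\Delta_a\ge t^2/(n+1)$. Thus $\Delta_a\ge\delta t$. Since $\Delta\ge0$, no coordinate of $\Pi(z)-\delta z$ falls. ∎

## Appendix B. Proof of Lemma III.3

Put
$$\tilde x_i=b+\Big(\min_{m\in C_i}w^m_{i^+}-\max_{m\in C_i}w^m_{i^-}\Big)^+.$$
Comparison with (2) gives $|h_i^x-\tilde x_i|\le4\delta R\le\varepsilon\le b$. In particular, $h_i^x\ge0$. It remains to show that $\tilde x\in X$. Note that $C_i\cap C_j\ne\emptyset$ for all $i,j$.

In a two-camp network, $\tilde x_i=\min_{m\in C_i}g_i(w^m)$. The capacity constraints are equivalent to linear inequalities with positive coefficients, each involving at most two agents. Those agents read a common copy $m$, and $g(w^m)\in X$. So each inequality holds at $\tilde x$.

In a banded network, let $r^m_0\le\dots\le r_K^m$ be the band edges of $w^m$. Fix a link with $\mathcal K^l=\{k,\dots,k'\}$ and choose one member of each of these groups. For each chosen agent with $\tilde x_i>b$, the interval
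$$L_i=\Big[\max_{m\in C_i}w^m_{i^-},\ \min_{m\in C_i}w^m_{i^+}\Big]$$
has length $\tilde x_i-b$. It lies inside his group's band in both copies that he reads.

Any two agents read a common copy, so these intervals have disjoint interiors and occur in group order. The first and last of them also share a copy $m$, so all of them lie in $[r^m_{k-1},r^m_{k'}]$. By (1), the chosen rates sum to at most $c^l$. ∎

## Appendix C. Proof of Lemma III.4

The message space is a box, and $\hat u_i$ is $C^1$ in $s_i$. It suffices to show that each own partial derivative is nondecreasing in every other scalar coordinate of $s$.

The derivative in a quoted entry $z_a^m$ is $2(y_a-z_a^m)$, which has this property. For $a=i^\pm$, the derivative in $y_a$ is
$$\frac\delta\tau\big[\pm\tau v_i'(h_i^x)+\bar w_a-y_a\big],\tag{8}$$
plus $2(z_a^m-y_a)$ if $i$ himself quotes $z_a^m$. This extra term has the required property.

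Raising $y_{i^-}$ lowers $h_i^x$, and so raises (8) for $a=i^+$. Raising $y_{i^+}$ raises $h_i^x$, and so raises (8) for $a=i^-$.

The remaining variables in (8) are the copies $z^m$ with $m\in C_i$. Raise one entry of such a copy, and let $\Delta\ge0$ be the change in $w^m$.

Take $a=i^+$. In (2), the term $\min_m\tilde w^m_{i^+}$ rises by at most $\Delta_a$. The term $\max_m\tilde w^m_{i^-}$ does not fall: it is zero in the two-camp case, and Lemma III.2 applies in the banded case. So $h_i^x$ rises by at most $\Delta_a$, and $\tau v_i'(h_i^x)$ falls by at most $\tau H\Delta_a=\Delta_a/2$. Meanwhile $\bar w_a$ rises by exactly $\Delta_a/2$. Hence (8) does not fall.

For $a=i^-$, the same reasoning shows that $h_i^x$ falls by at most $\Delta_a$. So $-\tau v_i'(h_i^x)$ falls by at most $\Delta_a/2$, and again (8) does not fall. ∎

## Appendix D. Proof of Lemma III.5

Payoffs are concave in own messages, so first-order conditions characterize the NE. The conditions for the copies say that $z^m=y$ for all $m$.

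Put $w=\Pi(y)$. Since $w_{i^+}-w_{i^-}\ge0$, the second argument of the outer maximum in (2) is at least $-2\delta R$. Hence $h^x=g(w)$. By (8), the remaining conditions say that $y$ is the coordinatewise truncation to $[-R,R]$ of
$$\hat y=w+\tau\nabla V(w).$$

We show that no truncation occurs. In the two-camp case $|w_a|\le M$, so $|\hat y_a|\le M+\tau P<R$.

In the banded case, any two coordinates of $w$ differ by at most $M$. Suppose $\hat y_a>R$ for some $a$. Then all coordinates of $w$ are positive. Hence none of $\hat y$ is below $-R$, and $y\le\hat y$. The coordinates of $\nabla V$ sum to zero, so (4) gives
$$w_o=\sum_a(y_a-w_a)\le\sum_a(\hat y_a-w_a)=0,$$
a contradiction. The case $\hat y_a<-R$ is symmetric.

Every NE therefore has $y=w+\tau\nabla V(w)$ and $w=\Pi(w+\tau\nabla V(w))$. The last equation is exactly the first-order condition for maximizing the concave function $\tau V-q/2$ over $Z$. The only maximizer is $w^*$.

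Conversely, $|w_a^*|\le M$ for all $a$. So the stated profile lies in the message space and satisfies all the conditions. ∎

## Appendix E. Proof of Lemma IV.2

For each network we list valid linear inequalities for $X$. They have nonnegative coefficients, together involve every agent, and can all be tight at once. Let $p$ be a small positive multiple of the sum of their coefficient vectors. Then $F$ is the set of feasible points at which all of them are tight.

*Three groups.* Take all link constraints. The rates $x_{(k,\beta)}=1+\beta\cdot\xi$ make them tight, and are feasible for small $\xi$.

Conversely, suppose all are tight, and put $\chi_k(\beta)=x_{(k,\beta)}-1$. The links of capacity 2 give $\chi_k(0)=0$. Triples containing a zero then give $\chi_k(\beta)=-\chi_{k'}(-\beta)$ for $k\ne k'$. So all three functions equal one odd function $\chi$.

The remaining triples give $\chi(\beta+\beta')=\chi(\beta)+\chi(\beta')$ whenever all three arguments lie in $\Lambda$. Induction on $\|\beta\|_1$ gives $\chi(\beta)=\beta\cdot\xi$ for some $\xi$.

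*The tree.* Take all access constraints. Take also each trunk inequality that involves the trunk-only agent and one member of each of the thirty other groups.

If all are tight, exchanging members in the trunk inequalities shows that each of the thirty groups has a common rate. The first family of access links forces the rate of $(k,\pm,j)$ to be $1\pm\xi_k$ for some $\xi\in\mathbb R^3$. The trunk-only agent then has rate 2, and the member of group 0 on link $\beta$ has rate $1+\beta\cdot\xi$.

Conversely, these rates make all the listed inequalities tight. For small $\xi$ they lie in $[0,2]$, so they are feasible. ∎

## Appendix F. Proof of Lemma IV.3

Fix $\hat x\in[0,\bar x]^N$, and let $\pi$ be its nearest point in the compact convex set $\operatorname{Opt}(v)$. Put
$$v_i^\eta(x)=v_i(x)-\eta(x-\hat x_i)^2.$$
For small $\eta>0$, this function satisfies the bounds of (A1) on $[0,\bar x]$ and has a negative second derivative. Continue its derivative beyond $\bar x$ by the decaying exponential with matching value and slope. The extension satisfies (A1) on $\mathbb R_+$.

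Let $x^\eta$ be the optimum for $v^\eta$. Comparing it with $\pi$ gives
$$0\le\sum_iv_i(\pi_i)-\sum_iv_i(x_i^\eta)\le\eta\big(\|\pi-\hat x\|^2-\|x^\eta-\hat x\|^2\big).$$
So every limit point of $x^\eta$, as $\eta\to0$, is optimal for $v$ and no farther from $\hat x$ than $\pi$ is. Hence $x^\eta\to\pi$. If $\pi>b$, then $v^\eta\in\mathcal D$ for small $\eta$.

For (a), choose $\hat x\in\operatorname{Opt}(v)$ with $\hat x>b$. The inequalities that define supermodularity of $\mathfrak G(v^\eta)$ pass to the limit.

For (b), choose $\hat x=h^x(s)$. The perturbation leaves payoffs at $s$ unchanged and raises no payoff elsewhere. So $s$ is an NE of $\mathfrak G(v^\eta)$, and $\hat x=x^\eta\to\pi$. Any other NE of $\mathfrak G(v)$ with allocation $\hat x$ is likewise an NE of $\mathfrak G(v^\eta)$, which (U) forbids. ∎

## Appendix G. Proof of Lemma IV.4

We have $\operatorname{Opt}(v^0-\gamma\psi)=x(Q)$, a compact set all of whose points exceed $b$. So the profile is admissible for small $\gamma$. By Lemma IV.3 it has a largest NE $s^\gamma$, and $h^x(s^\gamma)\in x(Q)$.

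At a point of $E(Q)$ the perturbation vanishes, and elsewhere it raises no payoff. Hence every point of $E(Q)$ is an NE of the perturbed game and lies below $s^\gamma$.

By continuity, every limit point of $s^\gamma$ as $\gamma\to0$ belongs to $E(Q)$ and lies above all of $E(Q)$. There is at most one such point, so compactness gives convergence. ∎

## Appendix H. Proof of Lemma IV.5

*Parts (a) and (b) under (S).* Part (b) is assumed. The graph of $\sigma$ is first-order definable from semialgebraic data, so it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic map on an open cube is continuous on some open subcube, by cell decomposition [15].

*Parts (a) and (b) under (U).* Lemma IV.3(b) gives $E(\{\xi\})=\{\sigma(\xi)\}$ for $\xi\in U_0$. So $\sigma$ has a closed graph over $U_0$ and takes values in a compact set. It is therefore continuous.

Fix $\xi$ and an agent $i$. In Lemma IV.4, take $\psi_i=0$ and $\psi_j(x)=(x-x_j(\xi))^2$ for $j\ne i$. The vectors $\beta^j$ with $j\ne i$ span $\mathbb R^3$, so the perturbed profile has the single optimum $x(\xi)$. By Lemmas IV.3 and IV.4, $s=\sigma(\xi)$ is its only NE.

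In that game $s\le B(s)$, so $B(s)\le B(B(s))$. By (F2), $B(s)\le s$. Thus $s_i$ is the largest best reply of agent $i$, and dually it is the smallest. His valuation in that game is $v_i^0$, which proves (b).

*Part (c).* By (5) and the injectivity of $\sigma$, the function $f$ has a unique maximizer on every closed axis-parallel segment in $U$.

We claim that $f$ is strictly quasiconcave on axis-parallel lines. Otherwise some segment has an interior minimizer. Since $f$ is not constant on either side of this minimizer, some higher value is attained on both sides. The nearest points with that value, one on each side, bound a segment with two maximizers. This proves the claim.

Choose $\xi,\xi'\in U$ on a line parallel to the $k$th axis with $f(\xi)<f(\xi')$. Let $e_k$ point from $\xi$ to $\xi'$. By continuity, $f(\zeta)<f(\zeta+\xi'-\xi)$ for all $\zeta$ in a small cube about $\xi$. Strict quasiconcavity then gives $f(\zeta-te_k)<f(\zeta)$ whenever $t>0$ and both points lie in this cube.

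So $f$ increases strictly along $e_k$ there. The point given by (5) on such a segment must be its forward endpoint, so $\sigma$ is nondecreasing along $e_k$. Shrink $U$ in this way for $k=1,2,3$. ∎

## Appendix I. Proof of Lemma IV.6

**Step 1.** Let
$$I=\{i:\ x_i(\zeta)>x_i(\xi)\text{ and }x_i(\zeta)>x_i(\omega)\}.$$
We show that $\{\beta^i:i\in I\}$ spans $\mathbb R^3$.

Let $\mu$ and $\nu$ be the two unit vectors in the statement, in that order, and put $d=5(\mu-\nu)/\|\mu-\nu\|$. Then
$$d\cdot\mu=-d\cdot\nu=\tfrac52\|\mu-\nu\|\ge5/\sqrt8>\sqrt3.$$
The point $d$ lies in a unit cube with corners in $\Lambda$. Each corner $\beta$ is within $\sqrt3$ of $d$, so $\beta\cdot\mu>0>\beta\cdot\nu$. Each corner is therefore $\beta^i$ for some $i\in I$, and the eight corners span $\mathbb R^3$.

**Step 2.** Choose $\rho>0$ with
$$x_i(\zeta)\ge\max\{x_i(\xi),x_i(\omega)\}+3\rho\qquad(i\in I).$$
Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=(1-|x|/\rho)^+$. It is convex, positive away from 0, and affine on $[\rho,\infty)$. For $\theta\in U$ and $\gamma>0$, put
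$$v_i^\theta(x)=\begin{cases}p_ix-\gamma\,\phi(x-x_i(\theta)),&i\in I,\\ p_ix,&i\notin I.\end{cases}$$
By Step 1, Lemma IV.4 applies with $Q=\{\theta\}$. These profiles are admissible for small $\gamma$, uniformly in $\theta$. Let $B^\theta$ be the largest best reply map of $\mathfrak G(v^\theta)$.

There are a neighborhood $O$ of $s$ and a number $\gamma_0>0$ with the following property. For all $s'\in O$, $\gamma\le\gamma_0$, $\theta\in U$ and $i\in I$, every best reply to $s'_{-i}$ under $v_i^\theta$ gives agent $i$ a rate of at least $x_i(\zeta)-\rho$.

Indeed, the perturbations tend to zero uniformly with $\gamma$. If the property failed, compactness would give a best reply to $s_{-i}$ under $v_i^0$ with rate at most $x_i(\zeta)-\rho$. This contradicts Lemma IV.5(b).

Take $\omega'\in U$ with $x_i(\omega')\le x_i(\omega)+\rho$ for all $i$. For $i\in I$, the functions $v_i^\xi$ and $v_i^{\omega'}$ differ by a constant on rates of at least $x_i(\zeta)-\rho$. They therefore have the same best replies on $O$. For $i\notin I$ they coincide. Hence
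$$B^\xi=B^{\omega'}\quad\text{on }O.\tag{9}$$

**Step 3.** Put
$$s'=\sigma(\xi)\vee\big(s\wedge\sigma(\omega')\big),\qquad s''=\sigma(\xi)\vee\sigma(\omega').$$
Then $\sigma(\xi)\le s'\le s''$. Since $\sigma(\xi)\le s\le\sigma(\omega)$, we have $s'\to s$ as $\omega'\to\omega$. So $s'\in O$ for all $\omega'$ in a neighborhood of $\omega$ that does not depend on $\gamma$.

Each $\sigma(\theta)$ is an NE of $\mathfrak G(v^\theta)$. By (F1) and (9),
$$\sigma(\xi)\le B^\xi(\sigma(\xi))\le B^\xi(s')=B^{\omega'}(s')\le B^{\omega'}(s''),$$
$$\sigma(\omega')\le B^{\omega'}(\sigma(\omega'))\le B^{\omega'}(s'').$$
Thus $s''\le B^{\omega'}(s'')$. By (F2), $s''$ lies below the largest NE of $\mathfrak G(v^{\omega'})$. Letting $\gamma\to0$, Lemma IV.4 gives $\sigma(\xi)\le s''\le\sigma(\omega')$. ∎
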